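# Symmetric Data, Abandoned Classes: Spontaneous Class Disparity and Spectral Imbalance in Capacity-Limited Classifiers of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on balanced data are often far more accurate on some classes than on others. Kaushik et al. (2024) linked this to *spectral imbalance*, a difference between the class covariance spectra of learned features, and asked how feature learning produces it. We prove that both effects can arise with no asymmetry in the data. We study $K\to\infty$ interchangeable classes in orthogonal subspaces, each a copy of one random mixture of $K^\rho$ Gaussian clusters. For networks with a first layer of limited width and arbitrary later layers, we find the limiting distribution of per-class accuracy at every near-minimizer of the population cross-entropy. If the clusters satisfy an explicit tightness condition and the width is below an explicit threshold, the network abandons an explicit fraction of the classes, and almost all others have accuracy tending to $\rho/(1+\rho)$. Unless the class and background variances coincide, the whitened first-layer spectra split in the same way. When the tightness condition is reversed, almost all classes have the same limiting accuracy. In a high-signal variant with random subspaces, the same abandonment law holds for every learner, of any architecture, that is near-optimal for its memory size. The results concern near-optimal models and do not address training dynamics.

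## 1. Introduction

A classifier with good average accuracy can still fail on particular classes. The usual explanations locate the cause in the data: the weak classes are rarer, noisier, or closer to their neighbors. These explanations suggest that a sufficiently well-curated dataset would remove the problem.

Kaushik et al. (2024) showed that balancing the sample sizes is not enough. Across eleven pretrained encoders, classes with larger feature eigenvalues tended to have lower accuracy. They also computed the per-class error of a linear classifier in a Gaussian mixture with unequal class spectra. That theory takes the imbalance as given. They left open how feature learning creates it, and whether retraining or post-processing can undo the resulting bias.

We answer these questions in a model where the data cannot be the cause. Every permutation of the classes is a symmetry of the distribution, and the learner has unlimited samples. The only restriction is capacity. We find that minimizing cross-entropy can force a network to represent some classes well and discard the others, even when it has enough capacity to serve all of them nearly as well.

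Our contributions are the following.

- In Section 2, we describe the mechanism. A class with many modes has a fixed cost, so the return on the capacity spent on it is not concave.
- In Section 3, we treat networks with a narrow first layer on a symmetric Gaussian mixture. For near-minimizers of the population loss, we obtain the number of abandoned classes, the accuracy of the others, and their first-layer spectra (Theorem 1). We also locate the boundary beyond which the disparity disappears (Theorem 2).
- In Section 3.3, we show that no new head recovers the abandoned classes in this model, and we find the best worst-class accuracy that retraining can reach (Corollary 3).
- In Section 4, we limit only the memory of the learner. For well-separated clusters in random subspaces, every near-optimal learner obeys the same abandonment law (Theorem 4).

## 2. Why would identical classes be treated differently?

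Cross-entropy is convex in the prediction, so averaging a predictor over the symmetries of the data cannot increase its loss. However, the averaged predictor usually needs more capacity. What matters is therefore how the loss of one class depends on the capacity it receives.

### 2.1. Examining the return on capacity for a single class

Let $L_c$ be the likelihood ratio of the model's input features under class $c$ against pure noise. For a test point with uniform label $y$, call $\ell=\log L_y$ the *evidence*. Any probability vector $f$ and any decision $\hat y$ computed from these features satisfy

$$
\mathbb E\big(\log(Kf_y)-\ell\big)_+\le 1,\qquad \mathbb P(\hat y=y,\ \ell\le\zeta)\le e^{\zeta}/K\quad\text{for all }\zeta. \tag{1}
$$

The proof is in Appendix A. Thus a correct decision needs about $\log K$ nats of evidence. Evidence beyond that level is wasted, since $\log(Kf_y)\le\log K$.

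The rest of this section is heuristic. Suppose a class has $M$ clusters, and $t$ units of capacity yield about $t$ nats in favor of the correct *cluster*. The likelihood of the class averages over its clusters, so $\ell\approx t-\log M$. The reduction in loss is zero until $t=\log M$, then grows linearly, and saturates at $t=\log(KM)$. With a small budget, it is better to bring some classes close to saturation and give the others nothing.

This picture also predicts the accuracy of the retained classes. An extra unit of capacity helps only the test points that are still misclassified, so its return equals the error rate. Spent on a new class, the same unit returns $\log K/\log(KM)$. Equating the two gives accuracy $\log M/\log(KM)$, independently of the budget.

## 3. An exact characterization of spontaneous class disparity

### 3.1. Problem formulation

The input $x=(x_1,\dots,x_K)$ has $K$ blocks in $\mathbb R^k$, and the label $y$ is uniform on $[K]$. Given $y$, the blocks are independent, with

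$$
x_y\sim P=\frac1M\sum_{j=1}^M\mathcal N(\mu_j,\sigma^2I_k),\qquad x_c\sim\mathcal N(0,I_k)\quad(c\ne y).
$$

All classes use the same centers $\mu_j$. They are therefore exactly interchangeable and have identical covariance spectra.

A *network of width $d$* is a map $x\mapsto f(Ax)$, where $A\in\mathbb R^{d\times Kk}$ and the head $f$ is any measurable map to probability vectors. This includes every fully connected network with $d$ neurons in its first hidden layer. The network predicts the largest coordinate of $f$.

Let $\mathrm{Acc}_c$ be its accuracy on class $c$, and let $\mathcal L_c=\mathbb E[-\log f_c(Ax)\mid y=c]$. The population loss is $\mathcal L=K^{-1}\sum_c\mathcal L_c$, and $\mathcal L^*$ is its infimum over networks of width $d$. The set of *abandoned* classes is

$$
\mathcal A=\{c:\mathcal L_c>\tfrac12\log K\}.
$$

The head can undo any invertible change of feature coordinates, so we measure spectra invariantly. The *whitened spectrum* of class $c$ consists of the eigenvalues of $\operatorname{Cov}(Ax)^{-1}\operatorname{Cov}(Ax\mid y=c)$ on the range of $A$.

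**Notation.** Limits are taken as $K\to\infty$, and $N=\log K$. We write $\Phi$ for the standard normal distribution function, $g$ for a standard normal variable, and $\psi(u)=\mathbb E(g-u)_+$.

### 3.2. Main results

**Assumption 1.** Fix $\rho>0$, $\tau>0$ and $0<\sigma<1$, and put

$$
v=\sigma^2+\tau^2,\qquad a=\tfrac12(v-1-\log\sigma^2),\qquad b=\tfrac12(v-1-\log v).
$$

1. The number of clusters per class is $M=\lceil K^\rho\rceil$.
2. The ratio $k/N$ converges to a finite limit larger than $\min\{(1+\rho)/a,\ 1/b\}$.
3. The centers are drawn independently from $\mathcal N(0,\tau^2I_k)$ and then fixed. They lie in the event of Lemma 6, whose probability tends to one.

One coordinate carries $a$ nats of evidence when the cluster is known. It carries $b$ nats when only its variance is used. The second condition makes the Bayes accuracy on the full input tend to one.

Each setting below supplies a capacity per class $\bar t$ and a constant $V$. From these, define

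$$
w=\sqrt{V\log(KM)},\quad u_*=\Phi^{-1}\Big(\frac{\rho}{1+\rho}\Big),\quad \varphi=\Big(1-\frac{\bar t}{\log(KM)+u_*w}\Big)_+. \tag{2}
$$

We consider capacities satisfying

$$
\frac{\bar t-\log(KM)}{w}\to u\in[-\infty,\infty), \tag{3}
$$

and set $u_0=\max(u,u_*)$ and $t_0=\log(KM)+u_0w$. If $u<u_*$, then $\varphi$ is at least a constant times $N^{-1/2}$.

**Theorem 1.** *Under Assumption 1, suppose $a>(1+\rho)b$. Let $\bar t=ad/K$ and $V=(\tau^2+(v-1)^2/2)/a$, and assume (3). Every sequence of width-$d$ networks with $\mathcal L\le\mathcal L^*+o(1)$ has the following properties.*

1. *The abandoned fraction is $|\mathcal A|/K=\varphi+o(N^{-1/2})$.*
2. *The accuracies satisfy*
$$
\frac1K\sum_c\Big|\mathrm{Acc}_c-\max\Big\{\frac{\rho}{1+\rho},\Phi(u)\Big\}\mathbf 1\{c\notin\mathcal A\}\Big|\to0.
$$
3. *Every decision rule $\hat y$ based on $Ax$ has $\mathbb P(\hat y=y,\ y\in\mathcal A)=o(N^{-1/2})$. In particular, if $u<u_*$, its average accuracy on $\mathcal A$ tends to zero.*
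4. *Suppose $v\ne1$ and fix $0<\eta<|v-1|/2$. Let $n_c$ count the whitened eigenvalues of class $c$ within $\eta$ of $v$, and let $n_c'$ count those farther than $\eta$ from both $v$ and $1$. Then*
$$
\frac1K\sum_c\Big(\Big|n_c-\frac{t_0}{a}\mathbf 1\{c\notin\mathcal A\}\Big|+n'_c\Big)=o(\sqrt N).
$$
*If $v=1$, all whitened eigenvalues tend to $1$.*

For fixed $v$ and $\rho$, the condition $a>(1+\rho)b$ holds once $\sigma$ is small enough. The next result shows that this condition marks a phase boundary.

**Theorem 2.** *Under Assumption 1, suppose $a<(1+\rho)b$. Let $V=(v-1)^2/(2b)$, and assume $(bd/K-N)/\sqrt{VN}\to u\in[-\infty,\infty)$. Every sequence of width-$d$ networks with $\mathcal L\le\mathcal L^*+o(1)$ satisfies*
$$
\frac1K\sum_c|\mathrm{Acc}_c-\Phi(u)|\to0.
$$

**A note on the proof.** The first layer may mix all the blocks, and the loss is not convex in $A$. We bound the evidence of each class through a single number, the capacity it receives, uniformly over $A$. The error is $O(\log N)$, whereas accuracy changes on the scale $\sqrt N$. A supporting-line argument then determines the capacities at every near-minimizer. Full proofs are in Appendices A and B.

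### 3.3. Insights on the origin of spectral imbalance

**(A) Effect of width.** Let $d\sim\theta K\log(KM)/a$ with $0<\theta<1$, so that there are many neurons per class. Theorem 1 says that the empirical distribution of the accuracies converges to

$$
(1-\theta)\,\delta_0+\theta\,\delta_{\rho/(1+\rho)}.
$$

In this range, a wider network retains more classes but does not classify the retained ones any better.

**(B) Effect of the class variance.** A typical retained class has about $\log(KM)/a$ whitened eigenvalues near $v$. When $u<u_*$, a typical abandoned class has only a vanishing fraction of that number. For $v<1$, the better classes thus have the smaller spectra, which is the direction observed by Kaushik et al. For $v>1$ the direction reverses. For $v=1$ the disparity remains, but the limiting spectra do not reveal it. In this model, spectral imbalance and unequal accuracy are both consequences of how capacity was allocated.

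**(C) Effect of post-processing and retraining.** Every later layer is a function of $Ax$. By part 3 of Theorem 1, no transformation of these features can rescue the abandoned classes. Changing the first layer can, up to the following limit.

**Corollary 3.** *In the setting of Theorem 1, the supremum of $\min_c\mathrm{Acc}_c$ over all width-$d$ networks tends to $\Phi(u)$. This limit is attained by giving every class the same number of coordinates.*

For example, take $\sigma^2=0.01$, $v=0.5$ and $\rho=9$, and choose the width so that $\Phi(u)=0.85$. Some network of this width has limiting accuracy 85% on every class. A cross-entropy minimizer instead reaches 90% on almost all classes and abandons $\Theta(K/\sqrt{\log K})$ of them.

## 4. Class abandonment in arbitrary architectures

One might suspect that Theorem 1 is an artifact of the linear bottleneck. We now remove all architectural restrictions and limit only the amount of information stored.

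### 4.1. Setup

**Assumption 2.** Fix $\rho>0$ and let $M=\lceil K^\rho\rceil$.

1. The parameters $s,k,D$ satisfy $s\ge N$, $s^{10}\le k\le N^{O(1)}$ and $D\ge k^2$.
2. The centers $\mu_1,\dots,\mu_M$ are drawn independently and uniformly from the sphere of radius $s$ in $\mathbb R^k$ and then fixed. They lie in the event of Lemma 8, whose probability tends to one.
3. The matrices $U_1,\dots,U_K\in\mathbb R^{D\times k}$ are independent uniform orthonormal frames. A data point is $x=U_y\mu_J+z$, where $y$ and $J$ are uniform, $z\sim\mathcal N(0,I_D)$, and all three are independent.

The classes are rotated copies of one another, and $D$ may be much smaller than $K$.

A *learner with memory $H$* sees the frames and outputs a possibly random model $W$ taking at most $e^H$ values. It predicts with an arbitrary function $f_W(x)$, which may use the centers for free. This covers any training algorithm and sample size, for any architecture whose trained parameters fit in $H/\log2$ bits.

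The losses $\mathcal L_c$ and the set $\mathcal A$ now depend on the frames and on $W$. Let $\mathcal L^*$ be the infimum of $\mathbb E\mathcal L$ over learners with memory $H$.

### 4.2. A memory limit leads to the same law

**Theorem 4.** *Under Assumption 2, let $\bar t=s^2H/(KDk)$ and $V=2$, and assume (3). Every sequence of learners with memory $H$ and $\mathbb E\mathcal L\le\mathcal L^*+o(\sqrt N)$ satisfies*

$$
\mathbb E\Big|\frac{|\mathcal A|}{K}-\varphi\Big|=o(N^{-1/2})
$$

*and*

$$
\frac1K\sum_c\mathbb E\Big|\mathcal L_c-N\mathbf 1\{c\in\mathcal A\}-w\psi(u_0)\mathbf 1\{c\notin\mathcal A\}\Big|=o(\sqrt N).
$$

*Every rule $\hat y(W,x)$ has $\mathbb P(\hat y=y,\ y\in\mathcal A)=o(N^{-1/2})$. On the other hand, some learner with memory $H$ has $\min_c\mathrm{Acc}_c\ge\Phi(u)-o(1)$ with probability tending to one.*

When $u<u_*$, the abandoned classes therefore have asymptotically the loss of uniform guessing. If also $u>-\infty$, the same memory would have been enough to give every class a positive accuracy. No change of architecture avoids the abandonment while staying near-optimal for that memory. The proof is in Appendix C.

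## 5. Related work

**Class disparity on balanced data.** Regularization and compression are known empirically to harm some classes much more than others (Balestriero et al., 2022; Hooker et al., 2019). Theoretical accounts relate disparity to existing differences in spectra (Kaushik et al., 2024), intra-class diversity (Zhu et al., 2026), or gradients and distances to the decision boundary (Tran et al., 2022). Francazi et al. (2024) find class preferences in untrained networks. Our results derive the differences at the optimum, starting from interchangeable classes.

**Symmetry of optimal representations.** With balanced labels and enough feature dimensions, unconstrained-feature models have the class-symmetric optima associated with neural collapse (Papyan et al., 2020; Lu & Steinerberger, 2022). The minority collapse of Fang et al. (2021) requires unequal sample sizes. Súkeník et al. (2024) show that low-rank solutions can beat neural collapse in deep models. Chlon & Chlon (2026) show that a rank budget can make symmetric predictors suboptimal in log loss. An asymmetric predictor can still be equally accurate on all classes, so a class gap requires a separate argument. We are not aware of an earlier limit law for per-class accuracy and spectra under such symmetry breaking, or of one for per-class loss under a memory limit.

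**Capacity allocation and coding.** Building on Elhage et al. (2022), Scherlis et al. (2022) showed in toy models that increasing returns lead to all-or-nothing allocations of capacity. This is the closest conceptual precedent. Michaud et al. (2023) postulate that skills are learned in discrete units. The threshold for resolving clusters is related to the all-or-nothing phenomenon (Niles-Weed & Zadik, 2020), and recognition with limited memory was studied by Westover & O'Sullivan (2008). Our proofs borrow the converse of Verdú & Han (1994), the second-order viewpoint of Polyanskiy et al. (2010), and the concentration argument behind soft covering (Cuff, 2016).

## 6. Discussion

We have shown that limited capacity and the cross-entropy objective are enough to create class disparity and spectral imbalance in symmetric Gaussian mixtures. An observed class gap therefore does not by itself show that the weak classes are harder.

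The results have several limits. The distributions are synthetic, and the asymptotics are in $\log K$. The spectral statement concerns $O(\log K)$ first-layer eigenvalues per class, whereas Kaushik et al. measured the final features of an encoder. In the memory model we determine the loss of the retained classes, but not their top-1 accuracy or any feature spectrum. We do not treat the boundary $a=(1+\rho)b$. Whether gradient descent reaches these optima, and how much of the disparity in real encoders has this origin, remain open.

## Impact Statement

This work is theoretical. It supports checking per-class performance when a model is made smaller, even if its training data are balanced.

# Appendix

**Proof outline and remarks.** Appendix A derives the abandonment law from an upper bound (U) on the evidence and a matching construction (L). Appendix B verifies both for limited width, and then determines accuracies and spectra. Appendix C verifies both for limited memory.

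The constants $c_1,C>0$ may change between lines. We write $O_1(r)$ for a random variable with mean absolute value $O(r)$. Probability spaces are enlarged when a coupling requires it. We use the elementary bound

$$
\mathbb EX_+\le\frac{\operatorname{Var}X}{4r}\quad\text{if }\mathbb EX\le-r<0, \tag{4}
$$

which follows from $(x-r)_+\le x^2/(4r)$. We also use five known facts.

- **(F1)** A sum of independent centered variables $X_i$ is within Wasserstein-1 distance $\sum\mathbb E|X_i|^3/\sum\mathbb EX_i^2$ of the centered normal law with the same variance (Goldstein, 2010). This is $O(1)$ for quadratic polynomials in Gaussians with bounded variances, since then $\mathbb E|X_i|^3\le C(\mathbb EX_i^2)^{3/2}$.
- **(F2)** If a set has standard Gaussian measure at least $e^{-\beta}$, its neighborhood of radius $\sqrt{2\beta}+\sqrt{2\beta'}$ has measure at least $1-e^{-\beta'}$ (Ledoux, 2001).
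- **(F3)** Suppose $\pi(F)\le\pi'(F^r)+\eta$ for all closed $F$, where $F^r$ is the closed $r$-neighborhood. Then $\pi$ and $\pi'$ have a coupling whose distance exceeds $r$ with probability at most $\eta$ (Strassen, 1965).
- **(F4)** Any law $\pi$ can be coupled to $\pi'=\mathcal N(0,\beta I)$ with mean squared distance at most $2\beta\,\mathrm{KL}(\pi\|\pi')$ (Talagrand, 1996).
- **(F5)** Let $\Xi\in\mathbb R^{D\times k}$ have independent $\mathcal N(0,1/D)$ entries, with $D>2k$. Its polar factor $U$ is a uniform frame, and $\mathbb E\|U-\Xi\|_{\rm op}^2=O(k/D)$ (Davidson & Szarek, 2001). For a fixed frame $\hat U$, the matrix $\hat U^\top U$ has density proportional to $\det(I-R^\top R)^{(D-2k-1)/2}$ on $\{\|R\|_{\rm op}<1\}$ (Eaton, 1989).

## A. The allocation of capacity

In the width model, the features are $Ax$, and we may assume that $A$ has orthonormal rows. In the memory model, the features are $x$, and $L_c$ refers to their law given $W$ and $y=c$. In both cases $L_c$ is a positive density with respect to the standard Gaussian measure $\gamma$.

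*Proof of (1).* Conditionally on the model, $\mathbb E[Kf_y/L_y]=\sum_c\int f_c\,d\gamma=1$. The first bound follows from $x_+\le e^x$. The second probability is at most $K^{-1}\sum_ce^\zeta\gamma(\hat y=c)=e^\zeta/K$. ∎

To include Theorem 2, we allow $(m,\rho_0)$ to be either $(\log M,\rho)$ or $(0,0)$. Define $w,u,u_*,u_0,t_0$ as in Section 3.2, with $N+m$ in place of $\log(KM)$ and $\rho_0$ in place of $\rho$. Fix $0\le\varepsilon<1/(1+\rho_0)$, and set

$$
S_t=t-m+\sqrt{Vt}\,g,\qquad Z_t=\min\{N,\max(\varepsilon t,S_t)\},\qquad G(t)=\mathbb EZ_t.
$$

Let $\mathcal F$ be a $\sigma$-field that contains the model and the data distribution, and given which $(x,y)$ is a fresh sample. The two hypotheses are as follows.

**(U)** For every feasible model there are $\mathcal F$-measurable $T_c\ge0$ with $K^{-1}\sum_cT_c\le\bar t+o(1)$, and a standard normal $g$ independent of $(\mathcal F,y)$, such that
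$$
\min(N,\ell)\le Z_{T_y}+O_1(\log N).
$$

**(L)** There is a constant $C_0$ with the following property. Let $0\le t\le N+m+O(w)$ and $n\le K$ satisfy $n(t+C_0)\le K\bar t$. Then some feasible model computes scores $\hat L_c\ge0$ such that, conditionally on $(\mathcal F,y)$,
$$
\mathbb E\hat L_c\le2\quad(c\ne y),\qquad \log\hat L_y\ge S_t-O_1(1)\quad(y\le n).
$$
The construction may fail with probability $O(1/K)$, in which case it predicts uniformly.

Under (L), predict with $f_c\propto1+\hat L_c$. Then

$$
-\log f_y\le\big(N-\log(1+\hat L_y)\big)_++\log\Big(1+\frac1K\sum_{c\ne y}(1+\hat L_c)\Big).
$$

The last term has mean at most $\log4$, so

$$
N-\mathcal L^*\ge\frac nK\,\mathbb E\min(N,S_t)-O(1). \tag{5}
$$

For finite $u$, take $n=K$ and $t=\bar t-C_0$. By Markov's inequality, the competing scores sum to at most $KN$ with probability $1-O(1/N)$. Hence, when the construction succeeds,

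$$
\min_c\mathrm{Acc}_c\ge\Phi(u)-o(1). \tag{6}
$$

**Lemma 5 (Allocation).** *Assume (U) and (L), and let $u_0$ be finite. If $\mathbb E\mathcal L\le\mathcal L^*+o(w)$, then:*

- *(a) $\mathbb ET_y=\bar t+o(w)$ and $\mathbb E|T_y-t_0\mathbf 1\{y\notin\mathcal A\}|=o(w)$;*
- *(b) $\mathbb E\big||\mathcal A|/K-(1-\bar t/t_0)\big|=o(N^{-1/2})$;*
- *(c) $\mathbb E\big|\mathcal L_y-N\mathbf 1\{y\in\mathcal A\}-w\psi(u_0)\mathbf 1\{y\notin\mathcal A\}\big|=o(w)$;*
- *(d) every rule based on the model and its features has $\mathbb P(\hat y=y,\ y\in\mathcal A)=o(N^{-1/2})$.*

*Proof.* **Step 1: a supporting line.** Put $\Lambda(t)=N-w\psi(u_0)+\lambda(t-t_0)$, with the following choices.

- If $u\le u_*$, choose $\lambda$ so that $\Lambda(0)=0$, and let $\mathcal T=\{0,t_0\}$.
- If $u>u_*$, let $\lambda=1-\Phi(u_0)$ and $\mathcal T=\{t_0\}$.

In both cases $\lambda\to1-\Phi(u_0)=-\psi'(u_0)\in(0,1)$. We claim that $\Lambda-G\ge-o(w)$ uniformly on $[0,\infty)$. We also claim that for each $\eta>0$ there is $c_\eta>0$ such that, for large $K$,

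$$
\Lambda(t)-G(t)\ge c_\eta\operatorname{dist}(t,\mathcal T)\quad\text{whenever }\operatorname{dist}(t,\mathcal T)\ge\eta w. \tag{7}
$$

For $t=N+m+u'w$ with $u'$ bounded, we have $G(t)=N-w\psi(u')+o(w)$ uniformly. Thus

$$
\Lambda(t)-G(t)=w\big[\psi(u')-\psi(u_0)-\psi'(u_0)(u'-u_0)\big]+o(w).
$$

Strict convexity of $\psi$ gives both claims on $|t-t_0|\le Cw$, for any fixed $C$. For $t\ge t_0+Cw$ with $C$ large, they follow from $G\le N$.

Now let $t\le t_0-Cw$. Here $G(t)\le\max(\varepsilon t,t-m)+O(w)$, and

$$
\Lambda(t)-(t-m)=(1-\lambda)(t_0-t)+O(w),
$$

with implied constants independent of $C$. Both claims therefore hold wherever $\Lambda(t)-\varepsilon t\ge c_1N$.

If $u>u_*$, this inequality holds at $0$ and at $t_0$, hence between them. If $u\le u_*$, it holds for $t\ge m/2$, because $\Lambda(t)=\lambda t$ and $\lim\lambda>\varepsilon$. In the remaining range $t\le m/2$, we have $G(t)\le\varepsilon t+\mathbb E(S_t)_+=\varepsilon t+o(1)$. This proves the claims.

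**Step 2: near-equality.** If $u\le u_*$, apply (5) with $t=t_0-C_0$ and $n=\min(K,\lfloor K\bar t/t_0\rfloor)$. Otherwise use $t=\bar t-C_0$ and $n=K$. Either choice gives $N-\mathcal L^*\ge\Lambda(\bar t)-o(w)$.

Write $T=T_y$. By (1) and (U), $\log(Kf_y)\le Z_T+O_1(\log N)$. Therefore

$$
\Lambda(\bar t)-o(w)\le\mathbb E\log(Kf_y)\le\mathbb EG(T)+o(w)\le\Lambda(\mathbb ET)+o(w)\le\Lambda(\bar t)+o(w).
$$

All these quantities agree up to $o(w)$. Together with (7), this yields

$$
\mathbb ET=\bar t+o(w),\qquad \mathbb E\operatorname{dist}(T,\mathcal T)=o(w),\qquad \mathbb E|\log(Kf_y)-Z_T|=o(w). \tag{8}
$$

**Step 3: conclusions.** We first prove (a)–(d) with $\mathcal A'=\{c:T_c<t_0/2\}$ in place of $\mathcal A$. Part (a) follows from (8).

The average $K^{-1}\sum_cT_c$ is at most $\bar t+o(1)$ and has mean $\bar t+o(w)$. It is therefore within $o(w)$ of $\bar t$ in mean. Comparing with (a) and dividing by $t_0$ gives (b).

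Conditioning the last part of (8) on $(\mathcal F,y)$ gives $\mathbb E|N-\mathcal L_y-G(T)|=o(w)$. Moreover $0\le G(t)\le2t+V$, and $G$ is $O(1)$-Lipschitz on $[t_0/2,\infty)$. So (a) implies (c).

For (d), hypothesis (U) and Markov's inequality give

$$
\mathbb P(y\in\mathcal A',\ \ell>N/2)\le\frac2N\big(\mathbb E[G(T);y\in\mathcal A']+O(\log N)\big)=o(N^{-1/2}).
$$

Now use (1) with $\zeta=N/2$.

Finally, (c) for $\mathcal A'$ implies $\mathbb P(y\in\mathcal A\triangle\mathcal A')=o(N^{-1/2})$. Each conclusion is unchanged by a modification of this size. ∎

When $m=\log M$, we have $1-\bar t/t_0=\varphi+o(N^{-1/2})$, so (b) is the claimed count of abandoned classes.

## B. Proofs for limited width

### B.1. One class seen through the first layer

The matrix $Q=A^\top A$ is an orthogonal projection. Its diagonal blocks $B_c=Q_{cc}$ satisfy $0\preceq B_c\preceq I$ and $\sum_c\operatorname{tr}B_c\le d$.

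Let $A_c$ be the columns of $A$ in block $c$. Under class $c$, the vector $Ax$ equals $A_cx_c$ plus independent Gaussian noise with covariance $I-A_cA_c^\top$. Take a singular value decomposition of $A_c$, and add or remove coordinates that are pure noise. With $B=B_c$, the evidence then has the law of

$$
\ell=\log\frac1M\sum_j\frac{p_j(\xi)}{\gamma(\xi)},\qquad p_j=\mathcal N\big(B^{1/2}\mu_j,\ I+(\sigma^2-1)B\big),
$$

where $J$ is uniform and $\xi\sim p_J$. Define

$$
\bar p=\mathcal N(0,I+(v-1)B),\quad X=\log\frac{p_J(\xi)}{\gamma(\xi)},\quad \bar X=\log\frac{\bar p(\xi)}{\gamma(\xi)},\quad \omega_j=\frac{p_j(\xi)}{M\bar p(\xi)}.
$$

The density $\bar p$ is the expectation of $p_j$ over a Gaussian center. Let $X^\circ$ and $\bar X^\circ$ be the versions of $X$ and $\bar X$ in which $\mu_J$ is replaced by a fresh $\mathcal N(0,\tau^2I)$ vector.

**Lemma 6 (Typical centers).** *With probability tending to one, the following hold.*

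- *(a) We have $\max_j|\mu_j|=O(\sqrt N)$. The mean of $P$ has norm $o(1)$, and its covariance is $vI+o(1)$ in operator norm.*
- *(b) For all $|q|\le N^{1/4}$, $\int e^{\langle q,x\rangle}dP(x)\le3e^{v|q|^2/2}$.*
- *(c) For all $0\preceq B\preceq I$ and $|\xi|\le N$, $\sum_j\min(\omega_j,1)\le N^3$.*
- *(d) Uniformly in $B$, the laws of $X$ and $\bar X$ are within Wasserstein-1 distance $o(1)$ of those of $X^\circ$ and $\bar X^\circ$, respectively.*

*Proof.* Part (a) follows from Gaussian tail bounds, since $k=O(N)$ and $M\ge e^{\rho N}$.

Take nets of mesh $N^{-10}$ for $q$, $B^{1/2}$, $\xi$, and a threshold in $[-N^4,N^4]$. Their product has $\exp(O(N^2\log N))$ points. All the covariances above lie between fixed positive multiples of $I$. On the event in (a), the log-densities are therefore $O(N^3)$-Lipschitz in $(B^{1/2},\xi)$ on the stated range. Likewise, the four variables in (d) are $O(N^3)$-Lipschitz in $B^{1/2}$ in mean absolute value. It suffices to prove the bounds, with a constant margin, on the nets.

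For (b), the variables $e^{\langle q,\mu_j\rangle}\mathbf 1\{|\mu_j|\le C\sqrt N\}$ are bounded by $M^{o(1)}$ and have mean at most $e^{\tau^2|q|^2/2}$. By Hoeffding's inequality, their average exceeds its mean by $1$ with probability at most $\exp(-M^{1-o(1)})$. The noise within a cluster contributes the factor $e^{\sigma^2|q|^2/2}$.

For (c), the summands are independent, lie in $[0,1]$, and have total mean at most one. Their sum exceeds $N^3/2$ with probability at most $e^{2-N^3/2}$.

For (d), each value of a distribution function is an average of $M$ independent variables in $[0,1]$. Hoeffding's inequality makes all the errors on the nets at most $N^{-10}$. The four variables have second moments $O(N^2)$, so integrating the difference of the distribution functions gives $o(1)$.

A union bound over the nets completes the proof. ∎

In the setting of Theorem 1, let $a_0=a$ and $m=\log M$. In that of Theorem 2, let $a_0=b$ and $m=0$. In both, $\bar t=a_0d/K$.

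**Lemma 7 (Evidence of one class).** *There is a constant $\varepsilon\in[0,1/(1+\rho_0))$ with the following property. For $0\preceq B\preceq I$, put $\delta=\operatorname{tr}(B-B^2)$. There are $T\ge0$ and a standard normal $g$ such that, uniformly in $B$,*

$$
c_1\delta\le a_0\operatorname{tr}B-T\le C\delta,\qquad \min(N,\ell)\le Z_T+O_1(\log N),\qquad \ell\ge S_T-O_1(1+\delta).
$$

*Proof.* We have $\ell=\bar X+\log\sum_j\omega_j$ and $\log\omega_J=X-\log M-\bar X$. Given $\xi$, the index $J$ has probabilities proportional to $\omega_j$. Hence

$$
\mathbb E\Big[\frac{\sum_j\omega_j}{\max(1,\omega_J)}\Bigm|\xi\Big]=\sum_j\min(\omega_j,1).
$$

This is at most $N^3$ when $|\xi|\le N$, and at most $M$ always. Since $\mathbb P(|\xi|>N)\le1/M$, Jensen's inequality gives

$$
\ell\le\max(\bar X,X-\log M)+O_1(\log N). \tag{9}
$$

In the other direction, keeping one term of the mixture and using $\mathbb Ee^{\bar X-\ell}=1$ give, respectively,

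$$
\ell\ge X-\log M,\qquad \ell\ge\bar X-O_1(1). \tag{10}
$$

Each of $X^\circ$ and $\bar X^\circ$ is a sum of independent quadratic polynomials in Gaussians, one for each eigenvalue $h$ of $B$. With $s_h=1+h(\sigma^2-1)$ and $v_h=1+h(v-1)$, their moments are as follows.

| | Mean | Variance |
|---|---|---|
| Term of $X^\circ$ | $a(h)=\frac12(v_h-1-\log s_h)$ | $\frac12(v_h-1)^2+h\tau^2$ |
| Term of $\bar X^\circ$ | $b(h)=\frac12(v_h-1-\log v_h)$ | $\frac12(v_h-1)^2$ |

Both means are nonnegative, convex, and zero at $h=0$. Also $a(1)=a$ and $b(1)=b$.

*Case $a>(1+\rho)b$.* Choose $\eta>0$ and $\varepsilon$ with $b/((1-\eta)a)<\varepsilon<1/(1+\rho)$. Set

$$
T=(1-\eta)a\operatorname{tr}B+\eta\sum_ha(h).
$$

Since $\sigma\ne1$, the second derivative of $a(h)$ lies between positive constants. So $ah-a(h)$ lies between positive multiples of $h(1-h)$. It follows that both $a\operatorname{tr}B-T$ and $T-\mathbb EX^\circ$ lie in $[c_1\delta,C\delta]$.

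The variance in the first row equals $Va(h)$ at $h=0$ and $h=1$. Hence $\operatorname{Var}X^\circ=VT+O(\delta)$. By (F1) and Lemma 6(d), there is a coupling with

$$
X=T+\sqrt{VT}\,g-(T-\mathbb EX^\circ)+O(\sqrt\delta)\,|g|+O_1(1).
$$

Since $C\sqrt\delta|g|-c_1\delta\le O(g^2)$, we obtain

$$
S_T-O_1(1+\delta)\le X-\log M\le S_T+O_1(1). \tag{11}
$$

Also $\mathbb E\bar X^\circ\le b\operatorname{tr}B\le(\varepsilon-c_1)T$ and $\operatorname{Var}\bar X^\circ\le CT$. By (4), $\bar X\le\varepsilon T+O_1(1)$. Combining these bounds with (9) and (10) proves this case.

*Case $a<(1+\rho)b$.* Now $v\ne1$, so $b(h)$ is strongly convex. Take $\varepsilon=0$ and $T=(1-\eta)b\operatorname{tr}B+\eta\sum_hb(h)$. The same argument gives (11) with $\bar X$ in place of $X-\log M$.

It remains to show $\min(N,X-\log M)\le S_T+O_1(1)$. Put $\beta=a/((1-\eta)b)>1$, and choose $\eta$ so small that $(\beta-1)(1+\eta)<\rho$. Then $\mathbb EX^\circ\le\beta T$.

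If $T\le(1+\eta)N$, the variable $X^\circ-\log M-S_T$ has mean at most $-c_1N$ and variance $O(N)$, so (4) applies. If $T>(1+\eta)N$, apply (4) to $N-S_T$. ∎

Applying Lemma 7 to each $B_c$ proves (U). For (L), keep $\lceil t/a_0\rceil$ coordinates in each of the first $n$ blocks. Assumption 1 guarantees that this many are available. Take $\hat L_c=L_c$. Then $\delta=0$, and $\mathbb E[L_c\mid y]=1$ for $c\ne y$. So (L) holds with $C_0=a_0$.

### B.2. Proof of Theorems 1 and 2

First suppose that $u_0$ is finite, which is always so in Theorem 1. Lemma 5 gives parts 1 and 3 of that theorem. Writing $\delta_c=\operatorname{tr}(B_c-B_c^2)$, Lemmas 5(a) and 7 also give

$$
c_1\mathbb E\delta_y\le\bar t-\mathbb ET_y=o(w). \tag{12}
$$

**Competing classes.** We show that

$$
\sum_{c\ne y}L_c\le Ke^{o_P(w)}. \tag{13}
$$

Let $x'=Qx+(I-Q)z'$, with $z'$ an independent standard Gaussian. Then $L_c(Ax)=\mathbb E[(dP/d\gamma)(x'_c)\mid x]$.

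Fix $c\ne y$, and put $R=Q_{cy}$ and $\Omega=I-RR^\top$. Given $(y,x_y)$, the block $x'_c$ has law $\mathcal N(Rx_y,\Omega)$. Since $Q^2=Q$,

$$
\sum_{c\ne y}Q_{cy}^\top Q_{cy}=B_y-B_y^2\preceq I/4.
$$

Thus $\frac34I\preceq\Omega\preceq I$ and $\det\Omega^{-1/2}\le e^{\delta_y}$. Also $|Rx_y|^2\le\chi$, where $\chi=x_y^\top(B_y-B_y^2)x_y$. Bounding the Gaussian density ratio gives

$$
\mathbb E[L_c\mid y,x_y]\le\det\Omega^{-1/2}\int e^{\langle\Omega^{-1}Rx_y,\,x''\rangle}dP(x'')\le3e^{\delta_y+C\chi}.
$$

The last step uses Lemma 6(b) and holds when $\chi\le\sqrt N/2$. By Lemma 6(a) and (12), $\mathbb E\chi\le C\,\mathbb E\delta_y=o(w)$. Summing over $c$ and applying Markov's inequality conditionally proves (13).

**Accuracy.** Let $\mathcal E=\{y\notin\mathcal A,\ g>-u_0\}$. By Lemma 5(a), on $\{y\notin\mathcal A\}$ we have

$$
S_{T_y}=N+w(u_0+g)+o_P(w).
$$

Lemma 7, (12) and (13) show that, on $\mathcal E$, the posterior probability $L_y/\sum_cL_c$ tends to one in probability.

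The expected KL divergence from the posterior to $f$ is at most $\mathcal L-\mathcal L^*=o(1)$. By Pinsker's inequality, $f_y$ also tends to one on $\mathcal E$. Hence $\mathbb P(\hat y\ne y,\ \mathcal E)\to0$.

Outside $\mathcal E$, hypothesis (U) and Lemma 5(a) give

$$
\mathbb P(\ell>N-\eta w,\ \mathcal E^c)\le C\eta+o(1)\quad\text{for every }\eta>0.
$$

By (1), $\mathbb P(\hat y=y,\ \mathcal E^c)\to0$. We conclude that $\mathbb E|\mathbf 1\{\hat y=y\}-\mathbf 1_{\mathcal E}|\to0$.

Conditioning on $y$ proves part 2 of Theorem 1. It also proves Theorem 2 for finite $u$, because there $u_0=u$ and $|\mathcal A|/K\to0$.

**Spectra.** By Lemma 6(a), in operator norm and uniformly in $c$,

$$
\operatorname{Cov}(Ax)=I+o(1),\qquad \operatorname{Cov}(Ax\mid y=c)=I+(v-1)A_cA_c^\top+o(1).
$$

Up to $o(1)$, the whitened eigenvalues are therefore $1+(v-1)h$ for the nonzero eigenvalues $h$ of $B_c$, together with ones. This settles the case $v=1$.

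For $v\ne1$, the identity $\delta_c=\sum_hh(1-h)$ gives $n'_c=O(\delta_c)$ and

$$
n_c=\operatorname{tr}B_c+O(\delta_c)=T_c/a+O(\delta_c).
$$

Part 4 follows from (12) and Lemma 5(a).

**Theorem 2 with $u=-\infty$.** Here (5) gives $N-\mathcal L^*\ge\bar t-o(w)$. Since $m=\varepsilon=0$, we have $Z_t=(S_t)_+-(S_t-N)_+$. By (4),

$$
G(t)\le t+V/4-\mathbb E(S_t-N)_+.
$$

Near-optimality, (1) and (U) now force $\mathbb E(S_{T_y}-N)_+=o(w)$. For $t\ge N-Cw$, the quantity $\mathbb E(S_t-N)_+$ is at least a positive constant, depending on $C$, times $w$. Hence $\mathbb P(T_y\ge N-Cw)\to0$ for every $C$. By (U), $\mathbb P(\ell>N-w)\to0$. By (1), the average accuracy tends to zero. ∎

### B.3. Proof of Corollary 3

The lower bound is (6), and is trivial when $u=-\infty$.

For the upper bound, take any network. By Markov's inequality, at least $K/(\bar t+1)$ classes have $T_c\le\bar t+1$. For each of them, Lemma 7 gives

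$$
\mathbb P(\ell>N-\eta w\mid y=c)\le\Phi(u+2\eta)+o(1).
$$

By (1), their average accuracy is at most $\Phi(u+2\eta)+(\bar t+1)e^{-\eta w}+o(1)$. Let $K\to\infty$ and then $\eta\to0$. ∎

## C. Proofs for limited memory

**Lemma 8 (Typical centers).** *With probability tending to one, the following hold.*

- *(a) For every $q$ with $|q|\le s$, at most $2s^4$ indices $j$ satisfy $\langle\mu_j,q\rangle\ge1$.*
- *(b) For every matrix $\Delta$ with $k$ columns,*
$$
\frac1M\sum_j\Big(|\Delta\mu_j|-\frac{s\|\Delta\|_F}{\sqrt k}\Big)^2\le\frac{3s^2\|\Delta\|^2_{\rm op}}k.
$$

*Proof.* With probability tending to one, $|\langle\mu_i,\mu_j\rangle|\le Cs^2\sqrt{N/k}\le1/(2s^2)$ for all $i\ne j$. Suppose $n$ indices satisfy the condition in (a). Applying Cauchy–Schwarz to the sum of their centers gives $n^2\le ns^4+n^2/2$, which proves (a).

For a uniform center $\mu$ and a symmetric matrix $R$,

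$$
\mathbb E(\mu^\top R\mu-s^2\operatorname{tr}R/k)^2\le2s^4\|R\|_F^2/k^2.
$$

The empirical version of the left side is a quadratic form in $R$ with $k^4$ coefficients. By Hoeffding's inequality, all of them are within $s^4k^{-4}$ of their means with probability tending to one. The empirical bound then holds for every $R$, with $3$ in place of $2$.

Take $R=\Delta^\top\Delta$. Part (b) follows from $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p'$ and $\|R\|_F\le\|\Delta\|_{\rm op}\|\Delta\|_F$. ∎

*Proof of Theorem 4.* By Lemma 5 and (6), it suffices to verify (U) and (L) with $m=\log M$, $V=2$ and $\varepsilon=0$. Note that $\bar t=O(N)$ and $\log s=O(\log N)$.

**Step 1: dividing the memory among the classes.** Write $U_c$ as the polar factor of a Gaussian matrix $\Xi_c$, as in (F5), and let $\Xi=(\Xi_1,\dots,\Xi_K)$.

With probability at least $1-1/K$, the model $W$ takes a value of probability at least $e^{-H}/K$. Given such a value, the density of $\Xi$ relative to its prior is at most $Ke^H$. A set of posterior probability at least $1/K$ then has prior probability at least $e^{-H-2N}$.

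Apply (F2) and (F3) for each such value, and use an independent coupling for the other values. This produces a copy $\Xi'$ of $\Xi$ that is independent of $W$. With $\Delta_c=\Xi_c-\Xi'_c$, the event

$$
\mathcal G=\Big\{D\sum_c\|\Delta_c\|_F^2\le\big(\sqrt{2H+4N}+\sqrt{2N}\big)^2\Big\}
$$

has probability at least $1-2/K$. Let $\mathcal F=\sigma(W,\Xi,\Xi')$ and

$$
T_c=\frac{s^2\|\Delta_c\|_F^2}{2k}\mathbf 1_{\mathcal G}.
$$

Then $K^{-1}\sum_cT_c\le\bar t+o(1)$. The complement of $\mathcal G$ contributes only $O(N/K)$ to the remainder in (U).

**Step 2: isolating the relevant cluster.** Let $\theta=U_y\mu_J$, so that $x=\theta+z$. Let $\nu$ be the law of $\theta$ given $(W,y)$. Then

$$
L_y(x)=\int e^{\langle\vartheta,x\rangle-s^2/2}\,\nu(d\vartheta).
$$

For the analysis, introduce $\Gamma=\theta+s^{-3}z'$, with $z'$ an independent standard Gaussian. Split $L_y=L_{\rm near}+L_{\rm far}$, where the first term integrates over $\mathcal S=\{\vartheta:\langle\vartheta,\Gamma\rangle>2\}$.

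For $|\vartheta|=s$, the difference $\langle\vartheta,\Gamma-\theta\rangle$ is a centered normal variable with standard deviation $s^{-2}$. Integrate over $z$, and distinguish whether $\langle\vartheta,\theta\rangle\le3$. This gives

$$
\mathbb EL_{\rm far}(x)\le e^3+e^{s^2-s^4/2}=O(1). \tag{14}
$$

A conditionally independent draw from $\nu$ has the form $\vartheta=\tilde U\mu_I$, where $\tilde U$ is a frame and $I$ is uniform and independent of $(\tilde U,\theta)$. Lemma 8(a), with $q=\tilde U^\top\theta$, gives

$$
\mathbb E\nu(\mathcal S)\le\mathbb P(\langle\vartheta,\theta\rangle\ge1)+e^{-s^4/2}\le3s^4/M. \tag{15}
$$

**Step 3: moving the center to an uninformative point.** The vector $\theta'=\Xi'_y\mu_J$ has law $\mathcal N(0,s^2I/D)$ and is independent of $(W,y)$. By data processing and the Gaussian channel bound,

$$
I(\theta';\Gamma\mid W,y)\le I(\theta;\Gamma\mid W,y)\le s^8/2.
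$$

Apply (F4) conditionally on $(W,y,\Gamma)$, without using $z$. We obtain $\theta^\circ\sim\mathcal N(0,s^2I/D)$, independent of $(W,y,\Gamma)$, with $\mathbb E|\theta'-\theta^\circ|^2\le s^{10}/D$. Now

$$
\theta-\theta^\circ=(U_y-\Xi_y)\mu_J+\Delta_y\mu_J+(\theta'-\theta^\circ).
$$

Put $r=|\theta-\theta^\circ|$. By (F5), $\mathbb E\|\Delta_y\|_{\rm op}^2=O(1)$. So (F5) and Lemma 8(b) give

$$
\mathbb E\big[(r-\sqrt{2T_y})^2;\mathcal G\big]=O\Big(\frac{s^2k}D+\frac{s^2}k+\frac{s^{10}}D\Big)=O(s^{-8}). \tag{16}
$$

Define

$$
Y=\mathbb E_zL_{\rm near}(\theta^\circ+z)=\int_{\mathcal S}e^{\langle\vartheta,\theta^\circ\rangle}\nu(d\vartheta).
$$

The independence of $\theta^\circ$ and (15) give $\mathbb EY=e^{s^4/(2D)}\,\mathbb E\nu(\mathcal S)=O(s^4/M)$.

**Step 4: bounding the evidence.** Condition on everything except $z$. Under $\mathcal N(\theta^\circ,I)$, the set $\{L_{\rm near}>\zeta\}$ has probability at most $Y/\zeta$. For $\zeta>Y$, the Neyman–Pearson lemma bounds its probability under $\mathcal N(\theta,I)$ by $\Phi(\Phi^{-1}(Y/\zeta)+r)$.

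Thus $L_{\rm near}(x)$ is stochastically dominated by $Y/\Phi(-r-g)$. Realize this domination by a coupling in which $g$ is independent of the conditioning variables. The standard lower bound on the Gaussian tail gives

$$
\log L_{\rm near}(x)\le\log Y+\tfrac12(r+g)^2+\log(1+r+|g|)+1.
$$

Jensen's inequality gives $\log Y\le-\log M+O_1(\log N)$. On $\mathcal G$, equation (16) and $\mathbb ET_y=O(N)$ give

$$
\tfrac12(r+g)^2=T_y+\sqrt{2T_y}\,g+O_1(1),\qquad \log(1+r+|g|)=O_1(\log N).
$$

Together with (14), this shows $\ell\le\max(0,S_{T_y})+O_1(\log N)$ on $\mathcal G$. Hypothesis (U) follows.

**Step 5: a matching learner.** Given $t=O(N)$, put $h=2t/s^2$. Say that a frame $\hat U$ *represents* $U$ if every entry of $\hat U^\top U-\sqrt h\,I$ has absolute value at most $D^{-3}$.

The normalizing constant in (F5) is at least $2^{-k^2}$, since the unnormalized density is at most one and is supported in $[-1,1]^{k\times k}$. So a uniform frame represents a given $U$ with probability at least

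$$
p_0=c_1D^{-3k^2}(1-h)^{Dk/2}.
$$

By random selection, there is a list of $\lceil2N/p_0\rceil$ frames that represents a uniform $U$ with probability at least $1-K^{-2}$. The logarithm of its size is at most

$$
-\frac{Dk}2\log(1-h)+O(k^2\log D)=\frac{Dk}{s^2}\big(t+O(1)\big).
$$

For each $c\le n$, store the first representative $\hat U_c$ of $U_c$ in the list. For $c'\ne c$, the frame $U_{c'}$ is independent of $\hat U_c$. Hence $|\langle\hat U_c\mu_i,U_{c'}\mu_j\rangle|\le1$ for all such $c,c'$ and all $i,j$, except with probability $2K^2M^2e^{-D/(2s^4)}=o(1/K)$.

If this fails, or a representative is missing, store a single failure symbol. For large enough $C_0$, the condition $n(t+C_0)\le K\bar t$ ensures that the model takes at most $e^H$ values.

Use the scores

$$
\hat L_c(x)=\frac1M\sum_j\exp\big(\sqrt h\,\langle\hat U_c\mu_j,x\rangle-t\big)\quad(c\le n),\qquad \hat L_c=0\quad(c>n).
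$$

For $c\ne y$, their conditional mean is at most $e^{\sqrt h}\le2$. For $y\le n$, the term $j=J$ gives

$$
\log\hat L_y\ge t-\log M+\sqrt{2t}\,g-o(1),\qquad g=\langle\hat U_y\mu_J,z\rangle/s.
$$

This proves (L) and completes the proof. ∎
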